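# Sharp Augmentation Bounds for Universal Solvability of Robot Motion Planning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is *universally solvable* for $p$ robots if valid moves connect every two placements of the robots. Dhar, Hota, Kolay, Nyati and Prasad asked when a connected $n$-vertex graph can be made universally solvable by adding at most $\alpha$ vertices and $\beta$ edges. They showed that $p-2$ edges suffice, and gave a NO-instance with $p=n=1+(2\beta+1)(\alpha+1)$. We determine how far both bounds can be improved.

Let $h=n-p$, $0\le\alpha\le\beta$, $\beta\ge1$ and $h+\alpha\ge1$. We construct a connected NO-instance with
$$F=1+(2\beta+1)(h+\alpha+1)-\tbinom{\alpha+1}{2}$$
vertices, and prove that none has fewer than $F-14\alpha$. Our instance is exactly smallest when $\alpha=0$, and also when $h\ge7$ and $\beta\ge\alpha+2\sqrt\alpha+5$. This determines the worst-case edge budget to within seven edges. For $p=n$ and no limit on new vertices, that budget is $\sqrt{2n/3}+\mathcal O(1)$.

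Finally, we treat disconnected graphs, which Dhar et al. left open, in the case $p=n$. For $c$ components and no limit on new vertices, we find the worst-case edge budget up to an additive constant when $c\le n^{1/5}$ and when $c\ge\sqrt{2n/15}$. In the first range it is $\sqrt{2n/3}+7c/9+\mathcal O(1)$.

## 1 Introduction

A standard model of multi-robot motion places $p$ labelled robots on distinct vertices of an $n$-vertex graph. A robot may step to an empty neighbour, and the robots on a fully occupied cycle may rotate together. If these moves lead from every configuration to every other one, the graph is called *universally solvable* for $p$ robots [4].

Suppose that a warehouse fails this test because some of its aisles are too long for robots to get past each other. There are two natural repairs. A new lane between two existing locations closes a loop, which can repair two dead-end aisles of any length. A new parking bay also needs a lane, and it breaks up only one aisle. However, it adds an empty location, and this helps in all aisles at once. The designer must divide the lane budget between loops and bays.

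Dhar, Hota, Kolay, Nyati and Prasad [4] formalised this as the problem VEAUS: can a graph be made universally solvable with at most $\alpha$ new vertices and $\beta$ new edges? The case $\alpha=0$ is called EAUS. We study the extremal question behind their bounds. How many vertices must a graph have before given budgets can fail?

### 1.1 Related Work

Kornhauser, Miller and Spirakis [6] showed that, without rotations, reachability is largely governed by how the number of empty vertices compares with the lengths of paths of bridges. Masehian and Nejad [7] studied trees on which all instances are solvable. Yu and Rus [8] allowed rotations and gave a linear-time test for a given pair of configurations.

Di Nezza, Patel, Fagnani and Bernardini [3] determined how many empty vertices one robot needs to reach one target when rotations are allowed. Agarwal [1] gave the corresponding condition for every robot to be able to reach every vertex. What we call the demand of a passage is their measure, and our Lemmas 4 and 5 build on their criterion. These works do not consider augmentation.

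The closest work is that of Dhar et al. [4]. They proved that $p-2$ new edges suffice for a connected graph, and that a fully occupied star needs at least $(p-1)/2$ if no vertex is added. For VEAUS with $p=n$, they showed that the spider $Z_{\alpha,\beta}$, with $2\beta+1$ legs of length $\alpha+1$, is a NO-instance, because some leg receives no new edge. When new vertices are unlimited, this gives a lower bound of $\sqrt{n/2}-\mathcal O(1)$ edges. Our constructions refine their argument. Our augmentations use the bridge-connectivity theorem of Eswaran and Tarjan [5] and the standard long-path decomposition of a tree (see [2]).

### 1.2 Our Contributions

Let $\nu(\alpha,\beta,h)$ be the least order of a connected NO-instance with $h=n-p$ empty vertices. Assume $0\le\alpha\le\beta$, $\beta\ge1$ and $h+\alpha\ge1$, and put
$$F(\alpha,\beta,h)=1+(2\beta+1)(h+\alpha+1)-\tbinom{\alpha+1}{2}.$$
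In Section 3 we prove $\nu\le F$, using a spider whose leg lengths form a staircase. For each number of new vertices that the designer may choose, the spider has one long leg too many.

Our main result, in Section 4, is that no connected graph does substantially better:
$$F-14\alpha\le\nu\le F .$$
Moreover, $\nu=F$ if $\alpha=0$, or if $h\ge7$ and $\beta\ge\alpha+2\sqrt\alpha+5$. An error term of order $\alpha$ is unavoidable when $h=0$. The proof considers all divisions of the budget together. Each division gives an inequality on the numbers of vertices of each height in a spanning tree. We use these inequalities to charge every shortfall against the staircase to a surplus at other heights.

It follows that the worst-case budget for EAUS with $p<n$ is exactly $\lceil (p-1)/(2(n-p+1))\rceil$. For $p=n$ and unlimited new vertices, the worst-case budget lies between $\sqrt{2n/3}-1$ and $\sqrt{2n/3}+8$.

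In Section 5 we consider graphs with $c$ components and $p=n$. Write $\beta=c-1+k$, with $k\ge\max\{1,\alpha\}$. The staircase is no longer the right shape. The least order of a NO-instance is
$$2k\alpha-\tfrac58\alpha^2+c\alpha+\mathcal O(k+c)\quad\text{if }c>\alpha/2,$$
$$2k\alpha-\tfrac12\alpha^2+\tfrac23c\alpha+\mathcal O\big(k+c^2\log(\alpha/c)\big)\quad\text{if }c\le\alpha/2 .$$
When $c/\alpha$ is a constant in $(0,1/2)$, our bounds leave a gap of at most $\alpha^2/8+\mathcal O(k)$.

The proof of the statement marked $(\star)$ is in the Appendix.

## 2 Preliminaries

**Basic Notations.** We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. For a statement $P$, the number $[P]$ is $1$ if $P$ holds and $0$ otherwise. All constants hidden in $\mathcal O(\cdot)$ are absolute.

**Graph Theory.** Graphs are finite and simple, and the length of a path is its number of edges. A graph is *2-edge-connected* if it is connected, has at least three vertices and has no bridge. A path is *bare* if its edges are bridges and its internal vertices have degree two. A *passage* is a maximal bare path of positive length. A *junction* is a vertex of degree at least three that lies on no cycle. The *demand* of a passage is its length plus the number of its ends that are junctions.

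**Motion Planning.** A *configuration* of $p$ robots on $G$ is an injective map $S:\{1,\dots,p\}\to V(G)$. Unoccupied vertices are called *holes*.

**Valid Moves.** A *step* moves one robot to an adjacent hole. A *rotation* advances every robot on a fully occupied cycle by one position. The path moves of [4] are sequences of steps, so they give the same reachability relation, which we denote by $S\sim S'$. We use three known facts.

**Proposition 1** ([4, Observation 4 and Lemma 13]). *If $S\sim S'$, then $S\circ\pi\sim S'\circ\pi$ for every permutation $\pi$ of the robots. The holes in a connected subgraph can be brought to any set of its vertices of the same size, using moves inside that subgraph.*

**Proposition 2** ([5]). *A tree with at least three vertices and at most $2r$ leaves can be made 2-edge-connected by adding at most $r$ edges.*

**Proposition 3** ([8, Lemmas 12 and 13]). *Let $G$ be obtained from a 2-edge-connected graph by attaching zero or more leaves. If $G$ is not a cycle and $p<|V(G)|$, then $G$ is universally solvable for $p$ robots.*

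### 2.1 Passages and Universal Solvability

The first lemma is a special case of [1, Theorem 1].

**Lemma 4.** *If a graph is universally solvable with $H$ holes, then every bare path has length at most $H$.*

*Proof.* Let $u_0,\dots,u_\ell$ be bare, and bring a robot from $u_0$ to $u_\ell$. Consider its last step from $u_0$ to $u_1$ before it first reaches $u_\ell$. This step leaves a hole at $u_0$, and no robot can pass it afterwards. So whenever it stands at $u_j$, there are at least $j$ holes behind it. Hence $\ell\le H$. ∎

**Lemma 5** $(\star)$. *Let $G$ be connected and not a cycle. Suppose that $G$ has a 2-edge-connected subgraph $K$ and that all edges outside $K$ are bridges. If there are $H\ge1$ holes and every passage has demand at most $H$, then $G$ is universally solvable.*

### 2.2 Problem Definition

> **Graph Vertex and Edge Augmentation for Universal Solvability (VEAUS)**
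>
> **Input:** A graph $G$ with $n\ge4$ vertices, a number of robots $2\le p\le n$, and budgets $\alpha,\beta$.
>
> **Question:** Is some supergraph of $G$ with at most $\alpha$ new vertices and at most $\beta$ new edges universally solvable for $p$ robots?

**Observation 6.** *Let $G$ have $c$ components.*

1. *A successful augmentation adds at most $\beta-c+1$ vertices.*
2. *If $G$ is a NO-instance, then so is every spanning forest of $G$.*

The first part holds because a universally solvable graph is connected. The second holds because extra edges preserve universal solvability. By the first part, nothing is lost by assuming $\alpha\le\beta-c+1$.

## 3 Constructing NO-instances

In this section we give one test that certifies all our examples, and apply it to connected graphs.

**Definition 7.** Let $m=(m_0,m_1,\dots)$ be a non-increasing sequence of non-negative integers that is eventually zero. The spider $Z(m)$ consists of a centre $z$ and paths starting at $z$, called *legs*, of which exactly $m_t$ have length greater than $t$. It has $1+\sum_t m_t$ vertices.

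**Lemma 8.** *Let $G$ consist of $Z(m)$ and $c-1$ isolated vertices. Suppose that adding exactly $a$ vertices and at most $c-1+k$ edges gives a graph $G'$ that is universally solvable with $H$ holes. If $H=0$, then $m_0\le2k$. If $H\ge1$, then*
$$m_H+\sum_{i\ge2}\big(m_{iH}-2(k-a)\big)^+\ \le\ 2k+c-1-a. \tag{1}$$

*Proof.* The graph $G'$ is connected, and its cyclomatic number $\mu(G')=|E(G')|-|V(G')|+1$ is at most $k-a$. Call a leg *clean* if all its edges are bridges of $G'$.

We first bound the number of legs that are not clean. For a component $D$ of $G'-z$, let $g_D\ge1$ be the number of edges from $D$ to $z$. Then
$$\mu(G')=\sum_D\big(g_D-1+\mu(D)\big).$$
At most $g_D$ legs enter $D$. If one of them is not clean, then the term of $D$ is at least $\max\{1,g_D-1\}\ge g_D/2$. So at most $2(k-a)$ legs are not clean. If $H=0$, then no leg is clean by Lemma 4, and $m_0\le2k$ follows.

Now let $H\ge1$. Call a vertex of $Z(m)-z$ *touched* if it is an end of a new edge. Every new or isolated vertex takes an end of a new edge. Hence the number of touched vertices is at most
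$$2(c-1+k)-a-(c-1)=2k+c-1-a.$$
An untouched leg is bare, so by Lemma 4 at least $m_H$ legs have a touched vertex. A clean leg with $j$ touched vertices splits into at most $j+1$ bare paths. So a clean leg longer than $iH$ has at least $i$ touched vertices, and there are at least $(m_{iH}-2(k-a))^+$ such legs. Summing these counts gives (1). ∎

Attaching extra leaves to $z$ only increases $m_0$. Every example certified by Lemma 8 can therefore be padded to any larger order.

The *staircase* is the sequence
$$b_t=\begin{cases}2\beta+1-(t-h)^+&\text{if }0\le t\le h+\alpha,\\ 0&\text{if }t>h+\alpha.\end{cases}$$
Thus $Z(b)$ has one leg of each length $h+1,\dots,h+\alpha$, and $2\beta+1-\alpha$ legs of length $h+\alpha+1$. Its order is $F(\alpha,\beta,h)$.

**Theorem 9.** *Let $0\le\alpha\le\beta$, $\beta\ge1$ and $h\ge0$. For every $n\ge F(\alpha,\beta,h)$, some $n$-vertex tree with $n-h$ robots is a NO-instance for the budgets $\alpha,\beta$.*

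*Proof.* Apply Lemma 8 to $Z(b)$, padded to $n$ vertices, with $c=1$ and $k=\beta$. If $a\le\alpha$ vertices are added, then $H=h+a$ and $b_H=2\beta+1-a$. This contradicts the lemma. ∎

**Remark 10.** For $h=0$ the staircase can be trimmed. Decrease $b_t$ by one for $\alpha/4<t\le\alpha/2$. The sequence remains non-increasing. For $a$ in this range, the term $i=2$ of (1) equals $1$ and makes up for the loss. Hence $\nu(\alpha,\beta,0)\le F(\alpha,\beta,0)-\lfloor\alpha/4\rfloor$.

## 4 Augmenting Connected Graphs

We now show that the staircase is nearly, and often exactly, a smallest NO-instance. Unless stated otherwise, in this section $\alpha<\beta$ and $X:=h+\alpha\ge1$. We fix a tree $T$ on $n$ vertices that is a NO-instance with $h$ holes. By Observation 6, it suffices to consider trees.

The tree $T$ is not a path. Indeed, if $h\ge1$, one new edge turns a path into a cycle with a leaf. If $h=0$, then $\alpha\ge1$ and $\beta\ge2$, so we can close the path into a cycle and attach a new leaf. Proposition 3 applies in both cases.

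For $0\le a\le\alpha$ we call $H=h+a$ a *level* and put $r=\beta-a\ge1$. Whenever a level $H$ is given, $a$ and $r$ have these meanings. At level $H$ we spend $a$ edges on new leaves and $r$ edges on closing cycles.

### 4.1 Heights in a NO-instance

Root $T$ at a centre $\rho$, that is, a vertex of minimum eccentricity. The *height* of a vertex is its largest distance to a descendant. Let $n_t$ be the number of non-root vertices of height $t$, so that $n=1+\sum_t n_t$.

Let every non-root vertex of positive height choose a child of maximum height. This partitions $T-\rho$ into descending paths, called *chains*. A chain with $\ell$ vertices has one vertex of each height $0,\dots,\ell-1$. So $n_t$ counts the chains with more than $t$ vertices, and $n_0\ge n_1\ge\cdots$.

Order the chains by non-increasing size. A chain hanging from another chain is strictly smaller than it. Since $\rho$ is a centre, the two largest chains hanging from $\rho$ differ in size by at most one. We can therefore break ties so that the first two chains hang from $\rho$.

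For $q\ge2$, let $K_q$ be the subtree formed by $\rho$ and the first $q$ chains, or all chains if there are fewer. Exactly $(n_t-q)^+$ vertices of height $t$ lie outside $K_q$. A *$q$-core* is a union of $K_2$ and at most $q-2$ further root-to-leaf paths. It has at least three vertices and at most $q$ leaves. In particular, $K_q$ is a $q$-core.

Given a core $K$ and a level $H\ge3$, we *mark* every vertex outside $K$ whose height is $i(H-2)+1$ for some $i\ge1$. There is one exception: a vertex of height $H-1$ whose parent lies in $K$ is not marked. Enlarging $K$ can only remove marks.

**Lemma 11.** *Let $H\ge1$ be a level and $K$ a $2r$-core. Then some vertex outside $K$ has height $H$. If $H\ge3$, then at least $a+1$ vertices are marked.*

*Proof.* Make $K$ 2-edge-connected with at most $r$ edges (Proposition 2), and attach $a$ new leaves. The result respects the budgets, has $H$ holes and is not a cycle. By Lemma 5, wherever we attach the leaves, some passage has demand greater than $H$.

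First attach all new leaves to $\rho$. Their edges are passages of demand $1$. So the offending passage is a descending path of $T$, say from $u$ to $w$, and only $u$ can lie in $K$. Let $\ell$ be its length and $\eta$ the height of $w$. Its vertices below $u$ have heights $\eta,\dots,\eta+\ell-1$, and
$$\ell+[\eta\ge1]+[u\notin K]\ \ge\ H+1. \tag{2}$$
If $u\in K$, the vertex below $u$ has height at least $H$. If $u\notin K$, then $u$ itself has height at least $\eta+\ell\ge H$. Descending if necessary, we find a vertex of height exactly $H$ outside $K$.

Now let $H\ge3$ and suppose that at most $a$ vertices are marked. Attach one new leaf to each of them, and attach the rest to $\rho$. The edges to new leaves are passages of demand at most $2$. So the offending passage again has the form above, and none of its internal vertices is marked.

By (2), at least $H-2+[u\in K]$ of its internal vertices have height at least $2$. Hence $H-2$ of them have consecutive heights, all at least $2$, and parents outside $K$. One of these heights is congruent to $1$ modulo $H-2$. That vertex is marked, a contradiction. ∎

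For a level $H\ge3$ put
$$e_i=\big(n_{i(H-2)+1}-2r\big)^+\quad(i\ge1),\qquad \sigma_H=\sum_{i\ge3}e_i .$$

**Lemma 12.** *Let $H$ be a level.*

- (a) *If $H\ge1$, then $n_H\ge2r+1$.*
- (b) *If $H\ge3$, then $n_{H-1}+e_2+\sigma_H\ge2r+a+1$.*
- (c) *If $H\ge3$ and $n_H\le2r+a$, then $n_{H-1}+\max\{2,n_{2H-3}\}+\sigma_H\ge4r+a+1$.*

*Proof.* Lemma 11 applied to $K_{2r}$ gives (a), and hence $e_1=n_{H-1}-2r$. It also gives $\sum_{i\ge1}e_i\ge a+1$, which is (b).

If $n_{2H-3}\ge2r$, then (c) follows from (b). Otherwise $q:=\max\{2,n_{2H-3}\}\le2r$. No vertex outside $K_q$ has height $2H-3$ or more. So all vertices marked for $K_q$ have height $H-1$, and there are at most $n_{H-1}-q$ of them.

The core $K_q$ contains $q$ vertices of height $H$. Extend it in $2r-q$ rounds. In each round, add a root-to-leaf path through a vertex of height $H$ outside the current core, choosing a path that removes as many marks as possible. Such a vertex exists by (a). The final $2r$-core $K^*$ contains $2r$ vertices of height $H$.

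If every round removes at least two marks, then Lemma 11 gives
$$a+1\le n_{H-1}-q-2(2r-q),$$
which is (c).

Suppose instead that in some round no permitted path removes two marks. Each vertex $v$ marked at that time has a parent outside the core, of height at least $H$. Choose a vertex $\varphi(v)$ of height $H$ in the subtree of this parent. Adding a path through $\varphi(v)$ removes the mark of $v$, so $\varphi$ is injective. If $v$ is still marked for $K^*$, then $\varphi(v)\notin K^*$. Thus $K^*$ has at most $n_H-2r\le a$ marks, contradicting Lemma 11. ∎

### 4.2 Comparison with the Staircase

Put $d_t=n_t-b_t$, so that
$$n-F=\sum_{t\ge0}d_t .$$
At a level $H$ we have $b_H=2r+a+1$. Lemma 12(a) therefore gives
$$d_H\ge-a\quad\text{for every level }H\ge1. \tag{3}$$
If $h\ge1$, the case $a=0$ and monotonicity give $d_t\ge0$ for all $t\le h$. Also, $d_t=n_t\ge0$ for $t>X$.

Let $L$ be the set of levels $H\ge\max\{3,h+1\}$. For $H\in L$ we have
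$$b_{H-1}=2r+a+2,\qquad b_{2H-3}\le(2r+4-h)^+ . \tag{4}$$
So a large value of $e_2$ forces a surplus at the index $2H-3$. The next lemma finds separate indices that pay for $\sigma_H$.

**Lemma 13.** *There are pairwise disjoint sets of indices $I_H$, for $H\in L$, such that*
$$\min\{a,\sigma_H\}\le(7-2h)^++\sum_{t\in I_H}(d_t-1)^+ .$$
*Every $t\in I_H$ is congruent to $0$ or $4$ modulo $6$, or is at least $2X-2$.*

*Proof.* We may assume $L\ne\emptyset$, so $X\ge3$ and $\beta\ge2$. Let $A=\lfloor2\beta/3\rfloor$. Then $3A\ge2\beta-2$ and $2A\ge\beta$.

*Levels with $a\le A$.* Here $2r\ge a$. Let $I_H=\{t\}$, where $t$ is the even number among $3H-6$ and $3H-5$. It is congruent to $0$ or $4$ modulo $6$. There is nothing to prove if $\sigma_H=0$. Otherwise $n_t\ge n_{3H-5}\ge2r+1$. If $t>X$, then $d_t-1\ge2r\ge a$. If $t\le X$, then
$$b_t\le2\beta+1-(3H-6-h)=2r+7-2h-a,$$
so $d_t-1\ge a-(7-2h)$.

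*Levels with $a>A$.* Put $W=\alpha-A$ and $j=a-A\in\{1,\dots,W\}$. Let $I_H$ consist of the numbers
$$t(i,j)=3(h+A)-3+j+(i-3)W\qquad(i\ge3,\ e_i>0).$$
Different pairs $(i,j)$ give different numbers. All of them exceed $3(h+A)-5$, which bounds the indices of the first case. They also satisfy
$$t(i,j)\ge3h+3A-2\ge3h+2\beta-4\ge2X-2>X .$$
Finally, $t(3,j)\le3H-5$ and $W\le\beta-1-A\le A-1\le H-2$. Hence $t(i,j)\le i(H-2)+1$, and so $d_{t(i,j)}=n_{t(i,j)}\ge e_i+2r$. Summing over $i$ gives $\sum_{t\in I_H}(d_t-1)\ge\sigma_H$. ∎

Define $J_H=I_H\cup\{2H-3\}$. The numbers $2H-3$ are odd and at most $2X-3$, so they lie in none of the sets of Lemma 13. Thus the sets $J_H$ are pairwise disjoint.

**Theorem 14.** *Let $0\le\alpha\le\beta$, $\beta\ge1$, $h\ge0$ and $h+\alpha\ge1$. Then*
$$F(\alpha,\beta,h)-14\alpha\ \le\ \nu(\alpha,\beta,h)\ \le\ F(\alpha,\beta,h).$$

*Proof.* The upper bound is Theorem 9. For the lower bound, first let $\alpha<\beta$ and $H\in L$. Lemma 12(b) and (4) give $-d_{H-1}\le1+e_2+\sigma_H$, while (3) gives $-d_{H-1}\le a-1$. By (4), $e_2\le4+d_{2H-3}^+$. Lemma 13 now yields
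$$d_{H-1}^-\ \le\ 1+e_2+\min\{a,\sigma_H\}\ \le\ 12+\sum_{t\in J_H}d_t^+ .$$
In addition, $d_X^-\le\alpha$ by (3).

If $h\ge1$, no other $d_t$ is negative, and $|L|\le\alpha$. If $h=0$, the indices $0$ and $1$ remain. Here $n_0\ge n_1\ge2\beta-1$, so $d_0^-+d_1^-\le3$, and $|L|\le\alpha-1$. In both cases
$$\sum_t d_t^-\le13\alpha+\sum_t d_t^+,$$
so $n\ge F-13\alpha$.

Now let $\alpha=\beta$. The case $(\beta,h)=(1,0)$ is trivial, since then $F=6$. Otherwise
$$\nu(\beta,\beta,h)\ge\nu(\beta-1,\beta,h)\ge F(\beta,\beta,h)-(\beta+1)-13(\beta-1),$$
which is at least $F(\beta,\beta,h)-14\beta$. ∎

### 4.3 Exact Values

Theorem 14 is exact for $\alpha=0$. Lemma 12(c) lets us remove the error term in a much larger range.

**Theorem 15.** *If $h\ge7$ and $\beta\ge\alpha+2\sqrt\alpha+5$, then $\nu(\alpha,\beta,h)=F(\alpha,\beta,h)$.*

*Proof.* We may assume $\alpha\ge1$, and we must show $\sum_t d_t\ge0$. Call $t$ *deficient* if $d_t<0$. All deficient indices belong to $L=\{h+1,\dots,X\}$. For a deficient level $H$, Lemma 12(c) and (4) give
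$$d_{H-1}+\max\{2,n_{2H-3}\}+\sigma_H\ \ge\ 2r-1. \tag{5}$$
Since $h\ge7$ and $r\ge2$, (4) gives $b_{2H-3}\le2r-3$. Hence
$$\max\{2,n_{2H-3}\}\le2r-2+(d_{2H-3}-1)^+ .$$
So (5) implies $1-d_{H-1}\le(d_{2H-3}-1)^++\sigma_H$. Also $1-d_{H-1}\le a$ by (3). With Lemma 13 we obtain
$$1-d_{H-1}\ \le\ \sum_{t\in J_H}(d_t-1)^+\qquad\text{for every deficient }H. \tag{6}$$

Give every index $t$ with $d_t>0$ one *reserved* coin and $d_t-1$ *ordinary* coins. We pay $-d_t$ coins for each deficient $t$, using no coin twice.

*Case 1: $t<X$ and $t+1$ is deficient.* By (6), the ordinary coins of $J_{t+1}$ suffice.

*Case 2: $t<X$ and $t+1$ is not deficient.* Then $n_t\ge n_{t+1}\ge b_{t+1}=b_t-1$, so $d_t=-1$. Let $H$ be the first index of the maximal run of deficient indices ending at $t$. If $d_{H-1}>0$, use the reserved coin of $H-1$. Otherwise $d_{H-1}=0$, and (6) provides an ordinary coin of $J_H$. Case 1 does not use $J_H$, since $H-1$ is not deficient.

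*Case 3: $t=X$.* By (3) we need at most $\alpha$ coins. If $n_{2X-3}\ge1$, then each of the $X-3\ge\alpha$ indices $X+1,\dots,2X-3$ has an unused reserved coin.

Otherwise $\sigma_X=0$, and (5) gives $d_{X-1}\ge2r-3$, where $r=\beta-\alpha\ge2\sqrt\alpha+5$. The sequence $n_t$ is non-increasing, and $b_t$ drops by at most one at each index below $X$. Therefore
$$d_s\ge2r-3-(X-1-s)\qquad(0\le s\le X-1).$$
Let $q=\lceil\sqrt\alpha/2\rceil$. Then $\alpha\ge4(q-1)^2+1$, so $X\ge4(q-1)^2+8\ge6q$. Take the $q$ indices in $\{X-6q,\dots,X-1\}$ that are congruent to $2$ modulo $6$. They lie in no set $J_H$, so their ordinary coins are unused. The number of these coins is at least
$$\sum_{j=1}^q(2r-3-6j)=q(2r-6-3q)\ \ge\ \tfrac{\sqrt\alpha}{2}\cdot2\sqrt\alpha=\alpha .$$
All deficits are paid, which proves the theorem. ∎

Let $\beta^*(n,p,\alpha)$ be the least edge budget that suffices for every connected $n$-vertex graph with $p$ robots and vertex budget $\alpha$. We allow $\alpha=\infty$.

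**Corollary 16.** *Let $n\ge4$, $2\le p\le n$, $h=n-p$ and $h+\alpha\ge1$. Let $\beta_0$ be the least $\beta\ge1$ with $F(\min\{\alpha,\beta\},\beta,h)>n$. Then $\beta_0\le\beta^*(n,p,\alpha)\le\beta_0+7$. Moreover,*
$$\beta^*(n,p,0)=\Big\lceil\frac{p-1}{2(n-p+1)}\Big\rceil\quad\text{for }p<n,$$
$$\sqrt{2n/3}-1<\beta^*(n,n,\infty)<\sqrt{2n/3}+8 .$$

*Proof.* A path needs at least one edge, so Theorem 9 and Observation 6 give $\beta^*\ge\beta_0$. Put $\alpha_0=\min\{\alpha,\beta_0\}$. Raising $\beta$ by seven increases $F(\alpha_0,\beta,h)$ by more than $14\alpha_0$. So Theorem 14 gives $\beta^*\le\beta_0+7$.

For $\alpha=0$, Theorems 9 and 14 show that $\beta\ge1$ suffices exactly when $n\le(2\beta+1)(h+1)$. This is the first formula. The last bounds follow from
$$\tfrac32\beta^2<F(\beta,\beta,0)=\tfrac12(3\beta^2+5\beta+4)\le\tfrac32(\beta+1)^2 .\qquad∎$$

## 5 Augmenting Disconnected Graphs

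In this section $p=n$, the graph has $c$ components, and $\beta=c-1+k$ with $k\ge1$ and $0\le\alpha\le k$. Let $\nu_c(\alpha,k)$ be the least order of such a NO-instance. The edges that join components can also break up long passages, and this changes the extremal shape.

### 5.1 Smaller NO-instances

**Lemma 17.** *There are NO-instances with $c$ components whose orders are at most the following. Each can be padded to any larger order.*

1. *$2k\alpha-\frac12\alpha^2+c\alpha+\mathcal O(k+c)$, for every $c$.*
2. *$2k\alpha-\frac58\alpha^2+c\alpha+\mathcal O(k+c)$, if $c>\alpha/2$.*
3. *$2k\alpha-\frac12\alpha^2+\frac23c\alpha+\mathcal O(k+c^2\log(\alpha/c))$, if $c\le\alpha/2$.*

*Proof.* Take $Z(m)$ with $c-1$ isolated vertices, where
$$m_t=2k+c-t-w_t\quad(0\le t\le\alpha),\qquad m_t=0\quad(t>\alpha).$$
In each construction $t+w_t$ is non-decreasing and at most $\alpha$, and $w_0<c$. Thus $m$ is a valid sequence, and $m_0>2k$ rules out $a=0$. By Lemma 8, it remains to check that
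$$\sum_{i\ge2}\big(m_{ia}-2(k-a)\big)^+\ge w_a\qquad(1\le a\le\alpha). \tag{7}$$
The order of the graph is $2k\alpha-\frac12\alpha^2+c\alpha-\sum_t w_t+\mathcal O(k+c)$.

*Part 1.* Take $w_t=0$.

*Part 2.* Let $y=\lfloor\alpha/2\rfloor<c$ and $w_t=(y-t)^+$. Then $\sum_t w_t=\alpha^2/8+\mathcal O(\alpha)$. Let $1\le a<y$. If $2a\ge y$, the term $i=2$ of (7) equals $c>w_a$. Otherwise each term with $2\le i\le y/a$ equals $c+2a-y\ge2a$. These terms sum to at least
$$2a(\lfloor y/a\rfloor-1)\ge a\lfloor y/a\rfloor>y-a .$$

*Part 3.* For each $j\ge0$ and $\alpha/4^{j+1}<t\le\alpha/(2\cdot4^j)$, put
$$w_t=\min\big\{c,\ \lfloor\alpha/(2\cdot4^j)\rfloor-t\big\}.$$
Put $w_t=0$ for all other $t$. If $w_a>0$, then $2a\le\alpha$ and $w_{2a}=0$. So the term $i=2$ of (7) equals $c\ge w_a$. The $j$th interval contains at least $\alpha/4^{j+1}-c-1$ indices with $w_t=c$. Summing over $j<\lceil\log_4(\alpha/c)\rceil$ gives
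$$\sum_t w_t\ge c\alpha/3-\mathcal O\big(c^2\log(\alpha/c)\big).\qquad∎$$

### 5.2 Matching Bounds

The passages of a forest partition its edges. For real $t>0$, let $N(t)$ be the number of passages of length at least $t$. Then $\int_0^\infty N$ is the number of edges of the forest.

**Lemma 18.** *Let $\alpha\ge6$, $Y=\alpha-5$ and $\kappa=k-5$. If a forest with $c$ components is a NO-instance, then*
$$\sum_{i\ge1}\big(N(ix)-2(\kappa-x)\big)^+\ \ge\ c+x\qquad\text{for all real }x\in(0,Y]. \tag{8}$$

*Proof.* Put $s=\lceil x\rceil$, $a=s+4\le\alpha-1$ and $r=k-a\ge1$. Since $r\ge\kappa-x$ and $c+a-3\ge c+x$, it suffices to show that
$$\sum_{i\ge1}(N(is)-2r)^+\ge c+a-3 .$$
Suppose that this sum is at most $c+a-4$. We construct a successful augmentation.

Let $Q$ consist of the $2r$ longest passages, or all passages if there are fewer. On each other passage, select the internal vertices whose distance from a fixed end is a multiple of $s$. The number of selected vertices is at most the sum above. Add $a$ new vertices, join three of them into a path, and select its middle vertex too. There are now $c'=c+a-2$ components, and between $1$ and $c'-1$ selected vertices.

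List the components so that those containing selected vertices come first. Process each component after the first in turn. Join one of its vertices of degree at most one to a selected vertex in an earlier component, using a previously unused selected vertex whenever possible. By the ordering, an unused one is available until all have been used. We obtain a tree with $c+a-1$ new edges, in which every selected vertex has degree at least three.

The members of $Q$ are still bare. The smallest subtree $K$ containing them has at most $2r$ leaves. Indeed, each leaf is an end of a member of $Q$, and a member contributes both ends only if it equals $K$. If $K$ has fewer than two edges, extend it to a path with two edges. Now make $K$ 2-edge-connected by Proposition 2. In total we have added at most $c+a-1+r=\beta$ edges.

Consider a passage of the resulting graph. It has no edge of $K$ and no selected internal vertex. So an edge that joined two components can only be its first or last edge. The rest lies in one original passage outside $Q$, or in the new three-vertex path, and has length at most $s$. The demand is therefore at most $s+4=a$, the number of holes. The graph is not a cycle, so Lemma 5 makes it universally solvable, a contradiction. ∎

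**Lemma 19.** *Let $\kappa\ge Y>0$ and $c>0$. Let $N:(0,\infty)\to[0,\infty)$ be bounded, non-increasing and eventually zero. If $N$ satisfies (8), then*

- (a) $\int_0^\infty N\ge2\kappa Y-\frac58Y^2+cY$,
- (b) $\int_0^\infty N\ge2\kappa Y-\frac12Y^2+\frac23cY-18c^2$.

*Proof.* Let $j(x)\ge1$ be the number of positive terms in (8). These are the first $j(x)$ terms, so
$$\sum_{i\le j(x)}N(ix)\ \ge\ 2j(x)(\kappa-x)+c+x\ \ge\ 2\kappa+c-x . \tag{9}$$
For $z\in[Y/2,Y]$, a change of variables gives
$$\int_z^Y\sum_{i\ge2}N(ix)\,dx=\int_{2z}^\infty\omega(t)N(t)\,dt,\qquad \omega(t)=\sum_{i\ge2:\ z<t/i\le Y}\frac1i . \tag{10}$$
If $i_0$ is the least index in the sum for $\omega(t)$, then every index is less than $2i_0$. Hence $\omega(t)\le1$. For $t\le3Y/2$ only $i=2$ can occur, so $\omega(t)\le1/2$ there.

*Proof of (a).* Suppose first that $j(x)=1$ for some $x\in(Y/2,Y]$, and let $z$ be the infimum of such $x$. By (9) and monotonicity, $N\ge2\kappa+c-z$ on $(0,z]$. Using (9) and (10) on $(z,Y]$, we obtain
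$$\int_0^YN+\int_{2z}^\infty N\ \ge\ (2\kappa+c)Y-\tfrac12Y^2-\tfrac12z^2 .$$
For $Y/2<x<z$ we have $j(x)\ge2$, so $N(2x)>2(Y-x)$. Therefore
$$\int_Y^{2z}N\ \ge\ \int_{Y/2}^z4(Y-x)\,dx\ \ge\ \int_{Y/2}^zx\,dx=\tfrac12z^2-\tfrac18Y^2 .$$
The second inequality holds because the midpoint of the interval is at most $3Y/4$. Adding the two bounds gives (a).

Suppose now that $j(x)\ge2$ throughout $(Y/2,Y]$. Fix $u\in(0,Y)$ and put $x_q=Y-u/q$ for integers $q\ge2$. The function $j$ is bounded on $(Y/2,Y]$, so there is a least $q\ge2$ with $j(x_q)\le q$. Write $j=j(x_q)$.

We claim that $2j-1\ge q$. If $q=2$, then $j=2$. If $q\ge3$, minimality gives
$$N(qx_{q-1})>2(\kappa-x_{q-1})\ge2(\kappa-x_q).$$
Moreover,
$$qx_{q-1}-(q-1)x_q=Y-u\Big(\frac1{q-1}+\frac1q\Big)>0 .$$
By monotonicity $j\ge q-1$, and the claim follows.

For $i\le j$ we have $iY-u\le ix_q$. So (9) and $\kappa\ge Y$ give
$$\sum_{i\ge1}N(iY-u)\ \ge\ 2\kappa+c-Y+(2j-1)\frac uq\ \ge\ 2\kappa+c-Y+u .$$
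Integrating over $u\in(0,Y)$ yields $\int_0^\infty N\ge(2\kappa+c)Y-Y^2/2$, which implies (a).

*Proof of (b).* Let $\chi$ be the indicator function of $\bigcup_{i\ge0}\big(Y/(2\cdot4^i),\,Y/4^i\big]$. Then $\int\chi=2Y/3$, and $\chi(x)+\chi(2x)=1$ for $0<x\le Y/2$. Put
$$B(x)=2\kappa-x+c\chi(x)\ \text{ on }(0,Y],\qquad B(x)=0\ \text{ for }x>Y,$$
and let $D=N-B$. We must show $\int D^-\le18c^2+\int D^+$.

For $Y/2<x\le Y$, (9) gives $D^-(x)\le\sum_{i\ge2}N(ix)$. Note that $N=D^+$ beyond $Y$.

For $x\le Y/2$, the inequality $N(x)>2(\kappa-x)$ gives $D^-(x)\le x+c$. So the values $x<5c$ in this range contribute at most $18c^2$ to $\int D^-$. For $5c\le x\le Y/2$ there are two cases.

- If $j(x)\le2$, use $N(2x)-2(\kappa-x)=D(2x)+c\chi(2x)$ in (8). This gives $D^-(x)\le D^+(2x)$.
- If $j(x)\ge3$, then $N(3x)>2(\kappa-x)$. This implies $D(3x)\ge x-c$, both when $3x\le Y$ and when $3x>Y$. Hence $D^-(x)\le x+c\le\frac32D^+(3x)$.

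Integrating, and using (10) with $z=Y/2$, we get
$$\int D^-\le18c^2+\frac12\int_0^YD^++\frac12\int_0^{3Y/2}D^++\int_Y^\infty\omega D^+ .$$
The total weight on $D^+$ is at most $1$ at every point. This proves (b). ∎

**Theorem 20.** *Let $c,k\ge1$ and $0\le\alpha\le k$. Then*
$$2k\alpha-\tfrac58\alpha^2+c\alpha-\mathcal O(k+c)\ \le\ \nu_c(\alpha,k)\ \le\ 2k\alpha-\tfrac12\alpha^2+c\alpha+\mathcal O(k+c).$$
*Moreover,*
$$\nu_c(\alpha,k)=\begin{cases}2k\alpha-\frac58\alpha^2+c\alpha+\mathcal O(k+c)&\text{if }c>\alpha/2,\\[2pt] 2k\alpha-\frac12\alpha^2+\frac23c\alpha+\mathcal O\big(k+c^2\log(\alpha/c)\big)&\text{if }c\le\alpha/2.\end{cases}$$

*Proof.* Lemma 17 gives the upper bounds. The lower bounds are trivial for $\alpha\le5$. For $\alpha\ge6$, pass to a spanning forest with $c$ components and apply Lemmas 18 and 19. Replacing $(Y,\kappa)$ by $(\alpha,k)$ changes the resulting bounds by $\mathcal O(k+c)$. ∎

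**Corollary 21.** *Let $p=n$ and let new vertices be unlimited. The least edge budget that suffices for every $n$-vertex graph with $c$ components is*
$$\sqrt{2n/3}+\tfrac79c+\mathcal O(1)\qquad\text{if }c\le n^{1/5},$$
$$\tfrac7{11}c+\tfrac4{11}\sqrt{c^2+11n/2}+\mathcal O(1)\qquad\text{if }c\ge\sqrt{2n/15}.$$

*Proof.* By Observation 6 we may take $\alpha=k$. In the first range, let $k_0$ be the positive root of $\frac32k^2+\frac23ck=n$. Then $k_0=\sqrt{2n/3}-\frac29c+\mathcal O(1)$, and the error term of Theorem 20 is $\mathcal O(k_0)$ for $k$ near $k_0$. In the second range, let $k_0$ be the positive root of $\frac{11}8k^2+ck=n$. Then
$$k_0=\tfrac4{11}\big(\sqrt{c^2+11n/2}-c\big)\le2c .$$
In both ranges, moving $k$ away from $k_0$ by a large enough constant changes the main term by more than the error term. Above $k_0$, the lower bounds of Theorem 20 then exclude NO-instances on $n$ vertices. Below $k_0$, Lemma 17 provides one as long as $k\ge1$, and $c-1$ edges are always necessary. The budget is therefore $c+k_0+\mathcal O(1)$. ∎

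## 6 Conclusion

For connected graphs with $h+\alpha\ge1$, the spider of Dhar et al. can be improved by cutting its legs into a staircase, and no further change saves more than $14\alpha$ vertices. This fixes the worst-case edge budget up to an additive constant. For fully occupied disconnected graphs, other spiders are better, and we obtained matching bounds for few and for many components.

Two questions remain. For connected graphs with $p=n$, we have shown that $F-\nu$ lies between $\lfloor\alpha/4\rfloor$ and $14\alpha$, but we do not know its asymptotic value. For disconnected graphs, the quadratic term is open when $c/\alpha$ is a constant in $(0,1/2)$, and we have not treated $p<n$.

## A Missing Details of Section 2

### A.1 Proof of Lemma 5

If $G=K$, apply Proposition 3. Otherwise, regard the trees hanging from $K$ as rooted in $K$. For $u\notin K$, let $T_u$ be the subtree rooted at $u$. Both $T_u$ and $G-T_u$ are connected, so Proposition 1 lets us rearrange the holes in either one.

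**Every robot can reach $K$.** This is a special case of the criterion in [1, 3]. We include a proof for completeness.

Fix a robot and bring it as close to $K$ as possible. Suppose that it then stands at $v\notin K$. We get a contradiction if we can bring it to a vertex $u\in T_v$ with more than $\operatorname{dist}(u,v)$ holes outside $T_u$. Indeed, those holes can clear its way to the parent of $v$.

Taking $u=v$ shows that all holes lie below $v$. If they lie in the subtrees of two different children, the robot can step to one of these children and have at least two holes outside its subtree. So all holes lie in the subtree of a single child $v'$.

Let $w$ be the lower end of the passage through $vv'$, and let $j=\operatorname{dist}(v,w)\ge1$. This passage either continues above $v$ or ends at the junction $v$, so $H\ge j+1$. As $T_{v'}$ contains $H$ holes, $w$ is not a leaf. Hence $w$ is a junction and $H\ge j+2$.

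Clear the path from $v'$ to a child $w_1$ of $w$, and walk the robot to $w_1$. The $j+1$ vertices from $v$ to $w$ are now empty. If there is another hole outside $T_{w_1}$, take $u=w_1$. Otherwise the subtree of another child $w_2$ of $w$ is full. Move the robot on $w_2$ up to $v$, and move our robot through $w$ to $w_2$. Now all $H\ge j+2$ holes lie outside $T_{w_2}$, and we take $u=w_2$. Both cases give the contradiction.

**Any two robots can be exchanged.** Fix a reachability class. By Proposition 1, the permutations $\pi$ with $S\circ\pi\sim S$ form a group, and this group is the same for all $S$ in the class. Call two robots *exchangeable* if they are equal or their transposition lies in the group. This is an equivalence relation.

Two robots that stand on $K$ at the same time are exchangeable. To see this, note that without disturbing $K$ we can ensure that $K+w$ contains a hole, for some neighbour $w\notin K$ of $K$. Then Proposition 3 applies to $K+w$.

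Call a robot *visible* if it stands on $K$, or if all vertices after it on its shortest path to $K$ are empty. Every configuration has a visible robot, namely one nearest to $K$.

Robots visible in the same configuration are exchangeable. If some robot stands on $K$, each visible robot can separately join it there. If $K$ is empty, one visible robot can enter $K$ and move aside, after which a second can enter.

Next, every move has a robot that is visible both before and after it. A rotation takes place inside $K$, so this is clear for rotations. Suppose that a robot steps from $u$ to $v$. It is visible before the step exactly when it is visible after it. If it is not visible, consider any robot that was visible before the step. Its path to $K$ avoids $v$, since otherwise the moving robot would be visible. So it stays visible.

It follows that all robots that are visible in some configuration of the class are exchangeable. Every robot can reach $K$, so the group contains all transpositions and is the full symmetric group. By Proposition 1 the robots can also be brought to any set of $p$ vertices. Hence $G$ is universally solvable. ∎
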